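# Polynomial-Time Variable Selection without Restricted Eigenvalues for Varying Coefficient Regression with Linearly Independent Coefficient Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a varying coefficient regression, a covariate may matter in one part of a spatial domain and not in another. Existing polynomial-time guarantees for selecting among many covariates assume a restricted eigenvalue or similar condition, and with constant coefficients the unrestricted problem is NP-hard. We show that variation in the coefficients can replace that condition.

Suppose that $k$ of the $p$ coefficient functions are nonzero and that their normalized Gram matrix has smallest eigenvalue $\rho>0$. This is automatic when, for example, their nonzero regions are distinct discs. The $n$ observations are independent and the errors are Gaussian. The covariates are sub-Gaussian, with second moment matrices that are comparable across locations but otherwise arbitrary and possibly singular.

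We give a polynomial-time procedure that selects at most $k$ covariates. If $k$, $1/\rho$, $\log p$ and the absolute and relative Hölder norms of the coefficients are at most a small power of $n$, the refitted model meets the oracle's bias–variance bound with leading constant one. Selection is exact under a margin condition involving only single exchanges of covariates.

When the covariate second moments do not vary in space, a second procedure has squared selection error of order $1/(n\rho)$, up to logarithms and polynomial factors in $k$, the response scale and the size of a basis containing the coefficients. Unless NP = RP, no polynomial-time selector has a better exponent of $\rho$.

**Keywords:** collinearity, computational lower bound, forward regression, local variable selection, oracle property, varying coefficient model

## 1. Introduction

Ordinary linear regression assigns a number to each covariate, while varying coefficient regression (VCR) assigns it a function of location (Hastie and Tibshirani, 1993; Gelfand et al., 2003). A function can vanish on part of the domain, so the relevant covariates can change from place to place. Brooks, Zhu and Lu (2014) proposed local adaptive grouped regularization (LAGR) for this local selection problem; see also Kong et al. (2015). The theory for LAGR assumes a fixed number of covariates with a positive definite second moment matrix. Collinearity is a central practical difficulty (Wheeler and Tiefelsdorf, 2005). In the simulations of Brooks et al., LAGR tended to retain only the strongest covariate once the correlation reached 0.9.

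With many covariates the difficulty is also computational. Best subset selection tolerates collinearity, but it examines about $p^k$ models to find $k$ covariates among $p$. The polynomial-time guarantees for VCR that we know of assume a restricted eigenvalue, sparse eigenvalue or compatibility condition (Wei et al., 2011; Klopp and Pensky, 2015; Lee and Mammen, 2016; Cheng et al., 2016). This includes recent work under local sparsity (Bodelet et al., 2026). With constant coefficients, selection for arbitrary designs is intractable under standard complexity assumptions (Natarajan, 1995; Zhang et al., 2014; Foster et al., 2015). Positive results for ill-conditioned designs, such as those of Kelner et al. (2021, 2023), use other structure in the covariance matrix.

Since VCR contains the constant coefficient model, it might be expected to inherit this barrier. We show that the barrier disappears when the nonzero coefficient functions are quantitatively linearly independent, provided that the covariates are sub-Gaussian and have comparable second moments at different locations. The smallest eigenvalue $\rho$ of the normalized Gram matrix of the *coefficients* then takes over the role of the restricted eigenvalue of the *covariates*. Effects confined to different regions are a natural source of such independence, so local sparsity is a computational resource. We obtain a polynomial-time procedure that returns at most $k$ covariates and, under explicit conditions on the bandwidths and sample size, has oracle properties. We also show that neither the dependence on $\rho$ nor the comparability assumption can simply be removed, unless NP = RP.

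The closest earlier idea is the MUSIC algorithm (Schmidt, 1986) and its use in joint sparse recovery (Feng and Bresler, 1996; Davies and Eldar, 2012; Lee et al., 2012). There, several sparse vectors are measured with one common design matrix. If they have full row rank, their support can be read from the span of the responses. Lee et al. also treat noise, under eigenvalue conditions on submatrices of the design. In VCR each location supplies one response with its own covariate vector, so that span is not observed. Our main task is to estimate it at a fast rate without an eigenvalue condition. We also borrow the geometric convergence argument for forward regression (Natarajan, 1995; Das and Kempe, 2011), undersmoothing in a first stage (Fan and Zhang, 1999), and barycentric spanners (Awerbuch and Kleinberg, 2008).

Section 2 describes the model and the inequality behind the results. Section 3 presents the procedure and its oracle properties. Section 4 bounds $\rho$ in examples, and Section 5 gives the computational lower bound. Section 6 treats more general responses and attains the optimal exponent of $\rho$. Section 7 concludes, and the proofs are in the appendices.

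## 2. Varying Coefficient Regression with Collinear Covariates

### 2.1. Model and Notation

We observe locations $s_i\in\mathcal D=[0,1]^d$, covariates $X_i\in\mathbb R^p$ and responses
$$Y_i=X_i^T\beta(s_i)+\varepsilon_i,\qquad i=1,\dots,n.\tag{1}$$
An intercept, if present, is one of the covariates. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathcal D)$ with Lebesgue measure. The functions $\beta_j$ are bounded. They have positive norm for $j$ in an active set $A$ of size $k$, where $1\le k<p$, and vanish identically otherwise. The local active set is $A(s)=\{j:\beta_j(s)\ne0\}$.

Let $\Psi=E(XX^T)$. For $v\in\mathbb R^p$ and $b:\mathcal D\to\mathbb R^p$, write
$$|v|_\Psi^2=v^T\Psi v,\qquad \|b\|_\Psi^2=\int_{\mathcal D}|b(s)|_\Psi^2\,ds,\qquad [b]=\big(X_i^Tb(s_i)\big)_{i\le n}.$$
On $\mathbb R^n$ we use $\langle x,y\rangle_n=n^{-1}\sum_ix_iy_i$ and its norm $\|\cdot\|_n$. For constant vectors put $(v,v')_n=\langle[v],[v']\rangle_n$ and $|v|_n=\|[v]\|_n$. Elements at distance zero in a seminorm are identified.

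The coordinate vectors are $e_j$, and $\mathbb R^S$ is the span of $\{e_j:j\in S\}$. A function $b$ is *supported on* $S$ if its values lie in $\mathbb R^S$. Finally, $\ell=\log(np)$.

### 2.2. Collinearity of the Coefficient Functions

Let $\rho\in[0,1]$ be the largest number such that
$$\Big\|\sum_{j\in A}c_j\beta_j\Big\|^2\ge\rho\sum_{j\in A}c_j^2\|\beta_j\|^2\quad\text{for all }c.\tag{2}$$
It depends neither on the covariates nor on the scales of the $\beta_j$.

For a candidate set $S$, let $\tau_j(S)=\min_{x\in\mathbb R^S}|e_j-x|_\Psi$. This is the root mean squared residual of covariate $j$ regressed on $S$. Let $\hat\tau_j(S)$ be the same quantity for $|\cdot|_n$. We measure what is lost by using $S$ in two ways:
$$\delta(S)=\min_{b\text{ supported on }S}\|\beta-b\|_\Psi,\qquad \mathcal L(S)=\sum_{j\in A}\|\beta_j\|\,\tau_j(S).$$
For every $\Psi$ and every $S$, if $\rho>0$,
$$\delta(S)\le\mathcal L(S)\le(k/\rho)^{1/2}\,\delta(S).\tag{3}$$

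To see this, let $y_j$ be the Euclidean residual of $\Psi^{1/2}e_j$ after projection on $\Psi^{1/2}\mathbb R^S$. Then $\delta(S)$ is the $L^2$ norm of the vector function $\sum_j\beta_jy_j$. The first inequality is the triangle inequality. For the second, apply (2) to each coordinate:
$$\delta(S)^2=\sum_{l=1}^p\Big\|\sum_{j\in A}y_{jl}\beta_j\Big\|^2\ge\rho\sum_{j\in A}\tau_j(S)^2\|\beta_j\|^2\ge\frac\rho k\,\mathcal L(S)^2.$$
This is a form of Schur's inequality for Hadamard products. With constant coefficients, large omitted effects can nearly cancel, so that no single covariate appears useful. Inequality (3) says that they cannot do so throughout the domain.

For exact selection we also use the exchange margin
$$\Delta=\min_{j\in A,\ l\notin A}\|\beta_j\|\,\tau_j\big((A\setminus\{j\})\cup\{l\}\big).$$

## 3. Local Variable Selection by Screening and Pruning

### 3.1. The Procedure

For $h\in\{1,1/2,1/4,\dots\}$, divide $\mathcal D$ into cubes of side $h$. Let $\mathcal F_h$ be the space of functions that are polynomials of degree at most $q$ on each cube. Let $D_h$ be its dimension and $P_h$ the $L^2$ projection on it, applied componentwise to vector functions. With $q=1$, each covariate is grouped with its interactions with location, as in LAGR.

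We use a coarse bandwidth $h_0$ and a fine bandwidth $h_1\le h_0$, and write $D_0=D_{h_0}$, $\beta^0=P_{h_0}\beta$ and $\beta^1=P_{h_1}\beta$. Let $\mathcal M_S$ be the space of vectors $[b]$ with $b$ supported on $S$ and with components in $\mathcal F_{h_1}$. Let $Q_S$ be the projection on $\mathcal M_S^\perp$, and let $\Pi_{S,j}$ be the projection on $\{Q_S[we_j]:w\in\mathcal F_{h_0}\}$.

**Step 1 (screening).** Start from $S_0=\emptyset$. For $t=0,\dots,m-1$, put $S_{t+1}=S_t\cup\{j_t\}$, where $j_t$ maximizes $\|\Pi_{S_t,j}Y\|_n$ over $j\le p$. Thus the selected covariates are fitted on the fine grid, while candidates are scored on the coarse grid. Let $\check\beta$ be the least squares coefficient function for $\mathcal M_{S_m}$, and define
$$\hat Gw=\int_{\mathcal D}w(s)\check\beta(s)\,ds,\qquad w\in\mathcal F_{h_0}.$$

**Step 2 (pruning).** Regard $\hat G$ as a map into $(\mathbb R^p,|\cdot|_n)$. Given $\lambda>0$, obtain $\hat G_\lambda$ by setting to zero all singular values that are at most $\lambda$. For each $l\le p$, let $z_l$ be the minimum-norm minimizer of $|e_l-\hat G_\lambda z|_n$, and define the adaptive weight
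$$\phi_l=\|z_l\|+\lambda^{-1}|e_l-\hat G_\lambda z_l|_n.$$
From the vectors $z_l/\phi_l$ with $\phi_l>0$, choose a basis of their span in which each of them has all its coefficients in $[-2,2]$. Let $\hat A$ index this basis.

**Step 3 (local selection).** For a bandwidth $h\ge h_1$, let $\hat\beta$ be the least squares estimate supported on $\hat A$ with components in $\mathcal F_h$. Put
$$\hat A(s)=\big\{j\in\hat A:\ \hat\tau_j(\hat A\setminus\{j\})\,|\hat\beta_j(s)|>\lambda'\big\}.$$

Step 2 rests on the fact that, when $\rho>0$, a suitable signed spatial average of $\beta(s)$ is a multiple of $e_j$ for each $j\in A$. The required basis is a 2-approximate barycentric spanner. For any finite set spanning $r$ dimensions, one can be found with $O(r^2\log r)$ maximizations of a linear function over the set (Awerbuch and Kleinberg, 2008). All other operations are least squares fits and one singular value decomposition. The total cost is linear in $p$ and polynomial in $n$, $m$ and $D_{h_1}$.

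### 3.2. Oracle Properties

Let $B=\sup_s|\beta(s)|_\Psi$ and define
$$a^2=\|\beta-\beta^1\|_\Psi^2+\frac\ell n\sup_s|\beta(s)-\beta^1(s)|_\Psi^2,$$
$$r_n^2=B^2\exp\Big(-\frac{m\rho}{C_0k}\Big)+a^2+\frac{\sigma^2m(D_0+\ell)}n,\qquad \omega_n=\frac{k^2\lambda}{\sqrt\rho}.$$
Here $C_0$ is a sufficiently large constant. It and the generic constants $c,C$ depend only on $d$, $q$ and the number $L\ge1$ in the following conditions.

- **(C.1)** The pairs $(s_i,X_i)$ are iid, and $s_i$ has a density $f$ with $L^{-1}\le f\le L$.
- **(C.2)** For every $s$ and every $v$ with $|v|_\Psi=1$,
$$E\{(v^TX)^2\mid s\}\ge L^{-1},\qquad E\big[\exp\{(v^TX)^2/L\}\mid s\big]\le2.$$
- **(C.3)** Model (1) holds with iid $N(0,\sigma^2)$ errors independent of the design, and $\rho>0$.
- **(C.4)** $m\ge k$, $\;nh_1^d\ge C_0m\ell$, and $\|\beta_j^1-\beta_j^0\|\le C_0^{-1}(\rho/k)^{1/2}\|\beta_j\|$ for $j\in A$.
- **(C.5)** $\lambda\ge C_0r_n$.

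Condition (C.2) compares the covariates at one location with the pooled covariates. It places no restriction on $\Psi$. It holds with $L=3$ for every centered Gaussian vector independent of location, including one with duplicated coordinates. It also holds for uniformly sub-Gaussian designs whose local second moment matrices have eigenvalues bounded above and below, and it is preserved by every linear transformation of the covariates. The local second moments need not be continuous in $s$.

Condition (C.4) asks that each fine cell contain enough observations. It also asks that the coarse grid capture the shape of each coefficient to a relative accuracy that does not depend on $n$. The latter requirement is void when $h_0=h_1$.

**Theorem 1 (Screening).** *Under (C.1)–(C.4), with probability at least $1-C/n$,*
$$\delta(S_m)+\|P_{h_0}\check\beta-\beta^0\|_\Psi\le Cr_n.$$

**Theorem 2 (Selection of at most $k$ covariates).** *Under (C.1)–(C.5), with probability at least $1-C/n$,*
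$$|\hat A|\le k\qquad\text{and}\qquad\delta(\hat A)\le\mathcal L(\hat A)\le C\omega_n.$$
*If $\Delta>C\omega_n$, then $\hat A=A$ on this event.*

*Conversely, suppose that (C.1)–(C.3) hold and $n\Delta^2\le\sigma^2/(4L^2)$. Then there is a $\beta'$ with a different active set of size at most $k$ such that no procedure selects correctly with probability at least $2/3$ under both $\beta$ and $\beta'$.*

**Theorem 3 (Oracle risk and local selection).** *Under (C.1)–(C.5), the following hold with probability at least $1-C/n$.*

*(a) With $R_h=\|[\beta-P_h\beta]\|_n^2+\sigma^2kD_h/n$,*
$$\|[\hat\beta-\beta]\|_n\le R_h^{1/2}+C\omega_n.$$

*(b) Let $a_h=\sup_s|\beta(s)-P_h\beta(s)|_\Psi$. Suppose that $\Delta>C\omega_n$ and $\lambda'\ge C_0\big(a_h+\sigma\{(k+\ell)/(nh^d)\}^{1/2}\big)$. Then $\hat\beta$ is the least squares estimate that knows $A$, and simultaneously for all $s\in\mathcal D$,*
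$$\big\{j\in A:\ \tau_j(A\setminus\{j\})\,|\beta_j(s)|>4L\lambda'\big\}\subseteq\hat A(s)\subseteq A(s).$$

When $h_0=h_1$, Step 1 is ordinary grouped forward regression. If $B/\sigma$ is at most a power of $n$, a choice $m\asymp(k/\rho)\log n$ in Theorem 1 gives
$$\|\check\beta-\beta\|_\Psi^2\lesssim a^2+\frac{\sigma^2k(D_0+\ell)\log n}{n\rho}.$$
Apart from the factor $\log n$, this has the form of the group Lasso bound of Lounici et al. (2011), with $\rho$ in place of the design constant.

The quantity $R_h$ is the usual bias–variance bound for the oracle that knows $A$. Theorem 3(a) attains it with leading constant one and needs no margin condition, so it applies even when $A$ is not identifiable. When the margin condition does hold, any method applied to $\hat A$, including LAGR, coincides with its oracle version with probability at least $1-C/n$.

### 3.3. Tuning Parameter Selection

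The fine bandwidth does not enter the noise term of $r_n$, so it can be taken as small as (C.4) allows. Selection then becomes cheaper than estimating a single coefficient function.

**Corollary 1.** *Fix $\sigma>0$ and $0<\alpha\le q+1$. Assume (C.1)–(C.3) and $\Psi_{jj}\le1$ for all $j$. Let $N\ge\max(k,1/\rho,\ell)$, and suppose that the Hölder norms satisfy $\|\beta_j\|_{C^\alpha}\le N\min(1,\|\beta_j\|)$ for $j\in A$.*

*There are $\kappa,\kappa'>0$, depending only on $\alpha$ and $d$, with the following property. If $N\le n^{\kappa'}$ and $n$ is large, tuning parameters depending only on $n$, $N$ and the fixed constants satisfy (C.4)–(C.5) and give*
$$\omega_n^2\le N^\kappa\,n^{-\min(1,\,2\alpha/d)}.$$
*With $h\asymp n^{-1/(2\alpha+d)}$, we have $\|[\hat\beta-\beta]\|_n^2\le\{1+o(1)\}R_h$ with probability tending to one.*

For bounded $k$ and bounded Hölder norms, $R_h$ has the optimal nonparametric order $n^{-2\alpha/(2\alpha+d)}$ (Stone, 1982). This is $n^{-2/3}$ in the setting $d=\alpha=2$ of Brooks et al. When $2\alpha\ge d$, the sufficient and the necessary conditions on $n\Delta^2$ in Theorem 2 differ only by a power of $N$, for every $\Psi$.

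## 4. Examples

Call $\{s:\beta_j(s)\ne0\}$ the region of covariate $j$. Regions are compared up to null sets.

**Proposition 1.**

*(a) Suppose that every nonempty subfamily of the $k$ regions has a member not covered by its other members. Then $\rho>0$, whatever the values of the coefficients. This holds if $d\ge2$ and the regions are distinct balls in $\mathcal D$.*

*(b) Suppose that there are disjoint sets $W_j$, $j\in A$, with*
$$\min_c\int_{W_j}\Big(\beta_j-\sum_{l\ne j}c_l\beta_l\Big)^2\ge\theta\|\beta_j\|^2.$$
*Then $\rho\ge\theta$.*

*(c) Let $\beta_j=\mu_j+\sigma_jZ_j$, with fixed functions $\mu_j$ satisfying $\|\mu_j\|\le H\sigma_j$. Let the $Z_j$ be iid centered Gaussian fields whose covariance eigenvalues $\xi_1\ge\xi_2\ge\cdots$ sum to one. For every integer $K\ge k$, with probability at least $1-e^{-K/2}-K^{-1}$,*
$$\rho\ge\frac{K\,\xi_{10K}}{(H+1+2\sqrt{\log K})^2}.$$

Part (b) covers active sets that change one covariate at a time. For instance, number the active covariates $1,\dots,k$, and let $\beta_j$ be a nonzero constant where the first coordinate of $s$ exceeds $j/(k+1)$ and zero elsewhere. Strips of width $1/(k+1)$ centered on the jumps give $\rho\ge1/\{4(k+1)\}$, although all $k$ covariates act together on part of the domain.

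Part (c) covers coefficients drawn from random fields, as in the simulations of Brooks et al. For their exponential covariance in the plane, $\xi_i\asymp i^{-3/2}$ (Widom, 1963). Hence $\rho\gtrsim k^{-1/2}/\log k$ with probability tending to one as $k\to\infty$.

## 5. Computational Lower Bound

Call an instance of (1) *separated* if it has the following properties.

- The errors are $N(0,1)$, the locations are uniform, and $X$ given $s$ is centered Gaussian.
- The coefficients are constant on the cells of a dyadic partition with at most $2^dk$ cells, and $E(Y^2\mid s)\le29k$.
- $E\big[X^T\{\beta(s)-b(s)\}\big]^2\ge1$ for every $b$ supported on a set $S\ne A$ with $|S|\le k$.

In this section, an algorithm reads polynomially many bits of each observation.

**Theorem 4 (Hardness).** *Assume NP $\ne$ RP, fix an integer $\nu\ge3$, and let $n=p^\nu$. For each of the following classes of separated instances, no randomized polynomial-time algorithm returns $A$ with probability at least $2/3$ throughout the class, even if it is given $k$ and the law of $(s,X)$.*

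*(a) $X$ is independent of $s$, and $\rho\ge1/(126nk)$.*

*(b) $\rho=1$ and the variances of the covariates do not depend on $s$, but (C.2) is not imposed.*

*Best subset selection succeeds with probability tending to one on the instances used in the proof.*

Class (a) satisfies (C.1)–(C.3) and has $\Delta\ge1$. Consider a guarantee of the form
$$|\hat A|\le k,\qquad \delta(\hat A)^2\le\frac{(p\ell)^C}{n\rho^{\gamma}},\qquad\gamma<1.$$
For large $\nu$ it would force $\hat A=A$ in class (a), so it is unattainable in polynomial time. Class (b) shows that some assumption must connect the covariate distributions at different locations.

## 6. Extension to Generalized Linear Regression

### 6.1. Screening by Local Moments

With $m\asymp(k/\rho)\log n$, the bound on $\mathcal L(\hat A)^2$ in Theorem 2 contains the factor $\rho^{-2}$. When the covariate second moments are constant in space, a different screening step reduces this to $\rho^{-1}$. It also needs no model for the errors. Replace (C.3)–(C.5) by the following condition.

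- **(C.6)** The triples $(s_i,X_i,Y_i)$ are iid, and for every $s$,
$$E(XX^T\mid s)=\Psi,\qquad E(XY\mid s)=\Psi\beta(s),\qquad E\{\exp(Y^2/B_Y^2)\mid s\}\le2.$$

This includes generalized linear models with Gaussian covariates and bounded responses, by the argument of Brillinger (1982). Let $X\sim N(0,\Psi)$ be independent of $s$, and let $E(Y\mid X,s)=\mu\{b_0(s)+X^Tb(s)\}$. The inverse link $\mu$ may be unknown, provided that it has a positive bounded derivative. Stein's identity gives (C.6) with
$$\beta(s)=E\big[\mu'\{b_0(s)+X^Tb(s)\}\mid s\big]\,b(s).$$
The multiplier is positive, so it preserves both the regions and the linear independence of the coefficients.

For $v\in\mathbb R^p$, define $\hat g(v)\in\mathcal F_{h_0}$ by
$$\langle\hat g(v),w\rangle=n^{-1}\sum_iw(s_i)Y_iX_i^Tv,\qquad w\in\mathcal F_{h_0}.$$
Start from $S=\emptyset$ and run $\lceil3\log n\rceil$ phases. Each phase proceeds as follows.

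1. Reset the operator $M$ on $\mathcal F_{h_0}$ to $\lambda^2I$.
2. For each $l$ with $\hat\tau_l(S)>0$, let $v_l$ be the residual of $e_l$ on $\mathbb R^S$ in $|\cdot|_n$, scaled to unit length.
3. If some $l$ has $\langle\hat g(v_l),M^{-1}\hat g(v_l)\rangle>1$, add $l$ to $S$, add $\hat g(v_l)\otimes\hat g(v_l)$ to $M$, and return to 2. Otherwise end the phase.

After the last phase, let $\hat Gw\in\mathbb R^S$ be the least squares coefficient vector of $w(s_i)Y_i$ on the covariates in $S$. Apply the pruning step of Section 3.1 to obtain $\hat A$.

### 6.2. Oracle Properties and the Optimal Exponent

Let $t_j$ be the $L^2$ distance of $P_{h_0}(f\beta_j)$ from the span of the $P_{h_0}(f\beta_l)$, $l\ne j$. Put $\rho_0=\min_{j\in A}t_j^2/\|\beta_j\|^2$. For uniform locations and coefficients in $\mathcal F_{h_0}$, we have $\rho_0\ge\rho$.

**Theorem 5 (Selection under constant second moments).** *Assume (C.1), (C.2) and (C.6). Put*
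$$m=\lceil3\log n\rceil\,\lceil D_0\log_2n\rceil,\qquad \lambda=C_0B_Y(D_0m\ell/n)^{1/2},$$
*and suppose that $n\ge C_0m\ell$. With probability at least $1-C/n$, we have $|\hat A|\le k$ and $t_j\tau_j(\hat A)\le Ck\lambda$ for every $j\in A$. If $\rho_0>0$, then on this event*
$$\mathcal L(\hat A)^2\le\frac{C\,B_Y^2\,k^4D_0^2\,\ell^3}{n\rho_0},$$
*and $\hat A=A$ whenever $\Delta^2$ exceeds the right side.*

For separated instances with $X$ independent of $s$, Theorem 5 gives exact selection in polynomial time when $\rho\ge Ck^7\ell^3/n$. Theorem 4 rules this out at $\rho=1/(126nk)$. The computational threshold in this class is therefore $\rho=1/n$, up to logarithms and powers of $k$.

The bound for an individual covariate holds even when $\rho_0=0$. A covariate with $t_j>0$ is thus captured even if the other coefficient functions are linearly dependent among themselves.

## 7. Conclusions and Discussion

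Allowing coefficients to vary enlarges the model, but it can make variable selection computationally easier. Under (C.1)–(C.5), independence of the coefficient functions replaces the restricted eigenvalue condition. A polynomial-time procedure then selects no more covariates than the true model contains, and under the conditions of Corollary 1 it meets the oracle risk bound to first order.

The results have several limits. The powers of $k$ have not been optimized, and the tuning requires bounds on unknown quantities. Two proportional coefficient functions give $\rho=0$, in which case only the individual bounds of Theorem 5 apply. We have assumed independent observations and have not studied finite-sample performance. Finally, we do not know whether the exponent of $\rho$ in Theorem 5 can be attained when the covariate second moments vary in space.

## References

Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

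Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74, 97–114.

Bodelet, J., La Vecchia, D., Lederer, J. and Chén, O. Y. (2026). Local inference for high-dimensional time series. arXiv:2611.09676.

Brillinger, D. R. (1982). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*. Wadsworth.

Brooks, W., Zhu, J. and Lu, Z. (2014). Local adaptive grouped regularization and its oracle properties for varying coefficient regression. arXiv:1411.5725.

Cheng, M.-Y., Honda, T. and Zhang, J.-T. (2016). Forward variable selection for sparse ultra-high dimensional varying coefficient models. *J. Amer. Statist. Assoc.* 111, 1209–1221.

Das, A. and Kempe, D. (2011). Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1. North-Holland.

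Davies, M. E. and Eldar, Y. C. (2012). Rank awareness in joint sparse recovery. *IEEE Trans. Inform. Theory* 58, 1135–1146.

Fan, J. and Zhang, W. (1999). Statistical estimation in varying coefficient models. *Ann. Statist.* 27, 1491–1518.

Feng, P. and Bresler, Y. (1996). Spectrum-blind minimum-rate sampling and reconstruction of multiband signals. *ICASSP*.

Foster, D., Karloff, H. and Thaler, J. (2015). Variable selection is hard. *COLT*.

Gelfand, A. E., Kim, H.-J., Sirmans, C. F. and Banerjee, S. (2003). Spatial modeling with spatially varying coefficient processes. *J. Amer. Statist. Assoc.* 98, 387–396.

Hastie, T. and Tibshirani, R. (1993). Varying-coefficient models. *J. Roy. Statist. Soc. B* 55, 757–796.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. *FOCS*.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2023). Feature adaptation for sparse linear regression. *NeurIPS*.

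Klopp, O. and Pensky, M. (2015). Sparse high-dimensional varying coefficient model: nonasymptotic minimax study. *Ann. Statist.* 43, 1273–1299.

Kong, D., Bondell, H. and Wu, Y. (2015). Domain selection for the varying coefficient model via local polynomial regression. *Comput. Statist. Data Anal.* 83, 236–250.

Lee, E. R. and Mammen, E. (2016). Local linear smoothing for sparse high dimensional varying coefficient models. *Electron. J. Statist.* 10, 855–894.

Lee, K., Bresler, Y. and Junge, M. (2012). Subspace methods for joint sparse recovery. *IEEE Trans. Inform. Theory* 58, 3613–3641.

Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.* 39, 2164–2204.

Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM J. Comput.* 24, 227–234.

Schmidt, R. O. (1986). Multiple emitter location and signal parameter estimation. *IEEE Trans. Antennas Propag.* 34, 276–280.

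Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1040–1053.

Valiant, L. G. and Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47, 85–93.

Wei, F., Huang, J. and Li, H. (2011). Variable selection and estimation in high-dimensional varying-coefficient models. *Statist. Sinica* 21, 1515–1540.

Wheeler, D. and Tiefelsdorf, M. (2005). Multicollinearity and correlation among local regression coefficients in geographically weighted regression. *J. Geogr. Syst.* 7, 161–187.

Widom, H. (1963). Asymptotic behavior of the eigenvalues of certain integral equations. *Trans. Amer. Math. Soc.* 109, 278–295.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.

## Appendix A. Proofs of Theorems 1–3

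The lemmas are stated and proved in Appendix C. Put $\Lambda=2L$. The constants $C$ in this appendix do not depend on $C_0$.

We use Gaussian concentration in the following form. If $\Pi$ is a projection of rank at most $r$ determined by the design, then with probability at least $1-e^{-t}$,
$$\|\Pi\varepsilon\|_n\le\sigma n^{-1/2}\big(\sqrt r+\sqrt{2t}\big).\tag{4}$$

### Proof of Theorem 1

Write $Y=g+\zeta$, where $g=[\beta^1]$ and $\zeta=[\beta-\beta^1]+\varepsilon$. Let $\eta^2=a^2+\sigma^2m(D_0+\ell)/n$. We work on the event of Lemma 2 and on the event $\|[\beta-\beta^1]\|_n\le Ca$ supplied by Lemma 3.

*Noise bounds.* To each sequence $(j_0,\dots,j_{m-1})\in\{1,\dots,p\}^m$, with its sets $S_t$, attach the following projections.

1. The sum $\sum_t\Pi_{S_t,j_t}$. Its terms have mutually orthogonal ranges, because the range of the $t$th lies in $\mathcal M_{S_{t+1}}\cap\mathcal M_{S_t}^\perp$.
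2. For each $t<m$, the projection on the span of $Q_{S_t}[\beta^0]$.
3. The projection on $(\ker K)^\perp$. Here $K$ is the linear map that fits a response vector by least squares in $\mathcal M_{S_m}$ and applies $P_{h_0}$ to the fitted coefficient function.

Each has rank at most $mD_0$, and there are at most $(m+2)p^m$ of them. By (4), with probability at least $1-1/n$, all of them satisfy
$$\|\Pi\zeta\|_n\le C\eta.\tag{5}$$

*One step.* Fix $t<m$, and write $S=S_t$ and $u=Q_Sg$. For $w\in\mathcal F_{h_1}$ and $x\in\mathbb R^S$ we have $[wx]\in\mathcal M_S$. Choosing $x$ closest to $e_j$ in $|\cdot|_\Psi$ and applying Lemma 2 gives
$$\|Q_S[we_j]\|_n\le\Lambda\|w\|\,\tau_j(S).\tag{6}$$
Also $u=[\beta^1-b]$ for some $b$ supported on $S$ with components in $\mathcal F_{h_1}$. Hence
$$\delta(S)\le a+\Lambda\|u\|_n.\tag{7}$$

Suppose that $\|u\|_n>C_1\eta$, for a large constant $C_1\ge1$. By (3) and (7), $\mathcal L(S)\le2\Lambda(k/\rho)^{1/2}\|u\|_n$. Put $v_j=Q_S[\beta_j^0e_j]$ and $v=\sum_{j\in A}v_j$. By (6) and (C.4),
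$$\sum_{j\in A}\|v_j\|_n\le2\Lambda^2(k/\rho)^{1/2}\|u\|_n,\qquad \|u-v\|_n\le\frac{2\Lambda^2}{C_0}\|u\|_n\le\frac12\|u\|_n.$$
Since $v=Q_S[\beta^0]$, (5) now gives
$$\langle Y,v\rangle_n=\langle u,v\rangle_n+\langle\zeta,v\rangle_n\ge\tfrac12\|u\|_n^2-C\eta\|u\|_n\ge\tfrac14\|u\|_n^2.$$

Let $\Pi_t=\Pi_{S_t,j_t}$. Each $v_j$ lies in the range of $\Pi_{S,j}$, so the choice of $j_t$ implies $\langle Y,v\rangle_n\le\|\Pi_tY\|_n\sum_j\|v_j\|_n$. Therefore
$$\|\Pi_tY\|_n^2\ge\frac{\rho}{64\Lambda^4k}\|u\|_n^2.\tag{8}$$

*Iteration.* The sequence $E_t=\|Q_{S_t}g\|_n^2$ is nonincreasing, $E_0\le\Lambda^2B^2$, and
$$E_{t+1}\le E_t-\|\Pi_tg\|_n^2\le E_t-\tfrac12\|\Pi_tY\|_n^2+\|\Pi_t\zeta\|_n^2.$$
Either $E_m\le C_1^2\eta^2$, or (8) holds at every step. In the second case, iterating and applying (5) to $\sum_t\Pi_t$ gives
$$E_m\le\Lambda^2B^2\exp\Big(-\frac{m\rho}{128\Lambda^4k}\Big)+C\eta^2.$$
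In both cases $E_m\le Cr_n^2$. Inequality (7), applied to $S_m$, then bounds $\delta(S_m)$.

By Lemma 2, $K$ has norm at most $\Lambda$ from $\|\cdot\|_n$ to $\|\cdot\|_\Psi$, and $\|Kg-\beta^0\|_\Psi\le\Lambda E_m^{1/2}$. By (5), $\|K\zeta\|_\Psi\le C\eta$. Since $P_{h_0}\check\beta=Kg+K\zeta$, the proof is complete. ∎

### Proof of Theorem 2

Let $Gw=\int w\beta^0$ for $w\in\mathcal F_{h_0}$. Theorem 1, Lemma 2 and (C.5) give $|(\hat G-G)w|_n\le\lambda\|w\|$. Since $G$ has rank at most $k$, at most $k$ singular values of $\hat G$ exceed $\lambda$.

Put $\tilde\beta=\beta-\beta^1+\beta^0$. By (2), (C.4) and the Cauchy–Schwarz inequality,
$$\Big\|\sum_{j\in A}c_j\tilde\beta_j\Big\|\ge(1-C_0^{-1})\sqrt\rho\,\Big(\sum_{j\in A}c_j^2\|\beta_j\|^2\Big)^{1/2}.$$
Thus $\tilde\beta_j$ has distance $t\ge\frac12\sqrt\rho\,\|\beta_j\|$ from the span of the other components. Its normalized residual $\tilde w$ satisfies $\int\tilde w\tilde\beta=te_j$. For $w=P_{h_0}\tilde w$ we have $\|w\|\le1$ and
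$$Gw=te_j-\int\tilde w\,(\beta-\beta^1).$$
Hence $|\hat Gw-te_j|_n\le\lambda+\Lambda a\le2\lambda$.

Lemma 4 gives $|\hat A|\le k$ and $t\hat\tau_j(\hat A)\le45k\lambda$. By Lemma 2, $\tau_j(\hat A)\le\Lambda\hat\tau_j(\hat A)$. Summing over $j\in A$ yields $\mathcal L(\hat A)\le90\Lambda\omega_n$. Exact selection follows from Lemma 1.

For the converse, let $(j,l)$ attain $\Delta$. Let $x$ be the point of $\mathbb R^{(A\setminus\{j\})\cup\{l\}}$ closest to $e_j$, and put $\beta'=\beta-\beta_j(e_j-x)$. Its active set omits $j$ and has at most $k$ elements, and $\|\beta-\beta'\|_\Psi=\Delta$. By (C.1) and (C.2), the Kullback–Leibler divergence between the two laws of the sample is at most $L^2n\Delta^2/(2\sigma^2)\le1/8$. Their total variation distance is then at most $1/4$, which is less than $2/3-1/3$. ∎

### Proof of Theorem 3

(a) Let $\Pi$ be the least squares projection in Step 3. Then
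$$\|[\hat\beta-\beta]\|_n^2=\|(I-\Pi)[\beta]\|_n^2+\|\Pi\varepsilon\|_n^2.$$
The argument for (6), with $\mathcal F_h$ in place of $\mathcal F_{h_1}$, gives
$$\|(I-\Pi)[\beta]\|_n\le\|[\beta-P_h\beta]\|_n+\Lambda\mathcal L(\hat A).$$
By (4) and a union bound over the sets of size at most $k$,
$$\|\Pi\varepsilon\|_n\le\sigma(kD_h/n)^{1/2}+C\sigma(k\ell/n)^{1/2}.$$
The last term in each display is at most $C\omega_n$. The triangle inequality in $\mathbb R^2$ proves (a).

(b) By Theorem 2, $\hat A=A$. The fit is computed separately on each cube $J$ of side $h$. Apply Lemma 3 to $(\beta-P_h\beta)1_J$ and (4) to the fitted space for $A$ on $J$, both with $t=2\ell$. Simultaneously for all $J$,
$$\|[(\hat\beta-P_h\beta)1_J]\|_n\le Ch^{d/2}a_h+C\sigma\{(k+\ell)/n\}^{1/2}.$$
Lemma 2, inequality (11) and the choice of $\lambda'$ give $\sup_s|\hat\beta(s)-\beta(s)|_\Psi\le\lambda'/\Lambda$.

Every $v\in\mathbb R^A$ satisfies $|v_j|\,\tau_j(A\setminus\{j\})\le|v|_\Psi$, and $\hat\tau_j(A\setminus\{j\})$ is within a factor $\Lambda$ of $\tau_j(A\setminus\{j\})$. Thus $\hat\tau_j(A\setminus\{j\})\,|\hat\beta_j(s)-\beta_j(s)|\le\lambda'$ for all $j\in A$ and all $s$. Both inclusions follow. ∎

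### Proof of Corollary 1

Here $B\le N^2$ and $\sup_s|\beta_j-P_h\beta_j|\lesssim h^\alpha\|\beta_j\|_{C^\alpha}$. Take
$$m=\lceil C_0N^3\rceil,\qquad h_0\asymp N^{-2/\alpha},\qquad h_1^d\asymp N^4/n,$$
with a small constant in $h_0$ and a large one in $h_1$. For small $\kappa'$ we have $h_1\le\min(h_0,h)$, and (C.4) holds. Moreover,
$$r_n^2\lesssim\frac{N^4}n+N^4\Big(\frac{N^4}n\Big)^{2\alpha/d}+\frac{N^{3+2d/\alpha}}n.$$
Let $\lambda^2$ be a large multiple of the right side. Since $\omega_n^2\le N^5\lambda^2$ and $N\to\infty$, the first claim follows.

Finally, $R_h\gtrsim n^{-2\alpha/(2\alpha+d)}$ and $2\alpha/(2\alpha+d)<\min(1,2\alpha/d)$. So $\omega_n^2=o(R_h)$ for small $\kappa'$, and Theorem 3(a) applies. ∎

## Appendix B. Proofs of Proposition 1 and Theorems 4–5

### Proof of Proposition 1

(a) Suppose that $\sum_jc_j\beta_j=0$ with $c\ne0$. Apply the hypothesis to the regions with $c_j\ne0$. On a set of positive measure exactly one term is nonzero, which is a contradiction. For distinct balls with centers $x_j$ and radii $r_j$, choose a unit vector $u$ for which the numbers $u^Tx_j+r_j$ are distinct. This is possible when $d\ge2$. In any subfamily, the ball with the largest number has an uncovered cap.

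(b) The integral of $(\sum_lc_l\beta_l)^2$ over $W_j$ is at least $\theta c_j^2\|\beta_j\|^2$. Sum over $j$.

(c) The span of the first $10K$ eigenfunctions contains a subspace of dimension $9K$ orthogonal to every $\mu_j$. The projection of $Z_j$ on it has covariance at least $\xi_{10K}I$. A $9K\times k$ standard Gaussian matrix has smallest singular value at least $3\sqrt K-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001). Taking $t=\sqrt K$ gives
$$\Big\|\sum_jc_j\beta_j\Big\|^2\ge K\xi_{10K}\sum_jc_j^2\sigma_j^2.$$
By Gaussian concentration, $\max_j\|Z_j\|\le1+2\sqrt{\log K}$ with probability at least $1-1/K$. On that event $\|\beta_j\|\le\sigma_j(H+1+2\sqrt{\log K})$ for all $j$. ∎

### Proof of Theorem 4

By Valiant and Vazirani (1986), NP = RP if a randomized polynomial-time algorithm finds, with probability bounded away from zero, the solution of every uniquely satisfiable 3-CNF formula. We encode such a formula as an exact cover problem, the route used for sparse approximation by Natarajan (1995).

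*The cover problem.* Form one group for each variable and one for each clause, and let $k$ be the number of groups. The ground set has one private element for each group. It also has two elements $(x,F,0)$ and $(x,F,1)$ for each variable $x$ in each clause $F$. There are at most $7k$ elements. Define subsets $T_1,\dots,T_p$ as follows.

- For each variable $x$ and value $b\in\{0,1\}$, take the private element of $x$ and all the elements $(x,F,b)$.
- For each clause $F$ and each assignment $(b_x)$ of its variables that satisfies it, take the private element of $F$ and the elements $(x,F,1-b_x)$.

Then $k<p\le7k$. A cover by at most $k$ subsets uses exactly one from each group, and its clause assignments must agree with its variable values. So there is exactly one such cover $A$. Its subsets are disjoint, and it reveals the solution of the formula.

Attach independent standard normal variables $Z_e$ to the elements, and put $U_l=\sum_{e\in T_l}Z_e$. Let $\chi_1,\dots,\chi_k$ be distinct nonconstant Walsh functions on a dyadic partition with at most $2^dk$ cells. They take the values $\pm1$, are orthonormal and have mean zero. Write $\chi_{(l)}$ for the function attached to the group of $T_l$.

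(a) Let $X_l=U_l$, and let $\beta_j=1+\eta\chi_{(j)}$ for $j\in A$, where $\eta^2=1/(63nk)$. Then $\rho\ge\eta^2/2$ and $E(Y^2\mid s)\le1+28k$.

Any $S\ne A$ with $|S|\le k$ leaves some element $e$ uncovered, with $e\in T_j$ for one $j\in A$. For $b$ supported on $S$, the coefficient of $Z_e$ in $X^T(\beta-b)$ is $\beta_j$, and $\|\beta_j\|\ge1$. So the instance is separated.

Without knowing $A$, we can simulate the model with $\eta=0$, because its response is $\sum_eZ_e+\varepsilon$. The Kullback–Leibler divergence between the two laws of the sample is at most $7nk\eta^2/2=1/18$. Their total variation distance is therefore at most $1/6$. An algorithm that succeeds on class (a) returns $A$ from the simulated data with probability at least $1/2$. Sampling to the required precision takes polynomial time and changes this probability by at most $1/10$. Hence NP = RP.

(b) Let $X_l=\chi_{(l)}(s)U_l$, and let $\beta_j=\chi_{(j)}$ for $j\in A$. Then $\rho=1$, and the instance is separated for the same reason. The response is exactly $\sum_eZ_e+\varepsilon$, so the data can be simulated and the same conclusion follows.

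*Best subset selection.* In (a), let $b$ be the best least squares fit on $k$ covariates with coefficients constant on the cells. Comparing its residual sum of squares with that of $\beta$ and using (4) gives $\|[b-\beta]\|_n^2\le Ck(k+\ell)/n\to0$. Lemma 2 and separation force its support to be $A$. In (b), the fitted spaces coincide with those of the covariates $U_l$, so the same argument applies with $\eta=0$. ∎

### Proof of Theorem 5

Let $Gw=\int wf\beta$ for $w\in\mathcal F_{h_0}$. By (C.6), $|\beta(s)|_\Psi^2=E\{YX^T\beta(s)\mid s\}\le B_Y|\beta(s)|_\Psi$. Hence $|Gw|_\Psi\le LB_Y\|w\|$.

*Concentration.* For $|v|_\Psi=\|w\|=1$, the variable
$$w(s)YX^Tv-(X^TGw)(X^Tv)$$
has mean zero. Since $\sup|w|\le C\sqrt{D_0}$, its subexponential norm is at most $CB_Y\sqrt{D_0}$. Apply Bernstein's inequality on $1/4$-nets of the two unit spheres, for every support of $v$ of size at most $2m$. There are at most $e^{Cm\ell}$ pairs, and the supremum of a bilinear form is at most twice its maximum on such nets.

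Combine this with Lemma 2 for $h_1=1$. With probability at least $1-C/n$, for all $v$ with at most $2m$ nonzero entries and all $w\in\mathcal F_{h_0}$,
$$|\langle\hat g(v),w\rangle-(v,Gw)_n|\le\lambda|v|_n\|w\|.\tag{9}$$
By the exponential Markov inequality, we may also assume that $\|Y\|_n^2\le2B_Y^2$.

*Length of a phase.* We use the determinant doubling argument familiar from Abbasi-Yadkori et al. (2011). The vectors $u_1,u_2,\dots$ accepted during a phase are orthonormal for $|\cdot|_n$. By Bessel's inequality, for $\|w\|=1$,
$$\sum_i\langle\hat g(u_i),w\rangle^2\le n^{-1}\sum_{i=1}^nw(s_i)^2Y_i^2\le CD_0B_Y^2.$$
Hence $M\preceq n\lambda^2I$ throughout. Each acceptance more than doubles $\det M$, so a phase accepts at most $D_0\log_2n$ covariates. Thus $|S|\le m$, and (9) applies to all the vectors used below.

*Progress in a phase.* Fix $j$ with $t_j>0$. There is a unit $w\in\mathcal F_{h_0}$ with $Gw=t_je_j$. Let $x$ and $x'$ be the values of $t_j\hat\tau_j(S)$ at the start and the end of a phase. Then $\sum_i(u_i,t_je_j)_n^2=x^2-x'^2$. Applying (9) to unit linear combinations of the $u_i$ shows that, at the end of the phase,
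$$\langle w,Mw\rangle^{1/2}\le2\lambda+(x^2-x'^2)^{1/2}.$$
If $x'>0$, then (9), the Cauchy–Schwarz inequality and the stopping rule give
$$x'=(v_j,t_je_j)_n\le\lambda+\langle\hat g(v_j),w\rangle\le\lambda+\langle w,Mw\rangle^{1/2}.$$
Consequently $x'^2\le18\lambda^2+2(x^2-x'^2)$, that is,
$$x'^2\le\tfrac23x^2+6\lambda^2.\tag{10}$$
Initially $x\le\Lambda LB_Y$. After $\lceil3\log n\rceil$ phases, (10) gives
$$t_j^2\hat\tau_j(S)^2\le\Lambda^2L^2B_Y^2/n+18\lambda^2\le25\lambda^2.$$

*Pruning.* Let $\hat P$ be the $|\cdot|_n$-projection on $\mathbb R^S$. By (9), $\hat G-\hat PG$ has operator norm at most $\lambda$. So at most $k$ singular values of $\hat G$ exceed $\lambda$, and $|\hat Gw-t_je_j|_n\le6\lambda$. Lemma 4 gives $|\hat A|\le k$ and $t_j\hat\tau_j(\hat A)\le45k\lambda$.

Since also $|\hat A|\le D_0\le m$, Lemma 2 converts $\hat\tau_j$ to $\tau_j$. Summing over $j$ and using $m\le CD_0\ell^2$ proves the bound on $\mathcal L(\hat A)$. Lemma 1 gives exact selection. ∎

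## Appendix C. Lemmas

**Lemma 1.** *If $|S|\le k$ and $S\ne A$, then $\mathcal L(S)\ge\Delta$.*

*Proof.* There is an $l\notin A$ with $|S\setminus\{l\}|\le k-1$. For $i\in A$, write $e_i=x_i+y_i$ with $x_i\in\mathbb R^S$ and $|y_i|_\Psi=\tau_i(S)$. By counting dimensions, there is $c\ne0$ such that $\sum_{i\in A}c_ix_i$ is a multiple of $e_l$. Scale $c$ so that $|c_i|\le\|\beta_i\|$ for all $i$, with equality at some $j$. Then
$$\Delta\le\|\beta_j\|\,\tau_j\big((A\setminus\{j\})\cup\{l\}\big)\le\Big|\sum_ic_i(e_i-x_i)\Big|_\Psi\le\sum_i|c_i|\,|y_i|_\Psi\le\mathcal L(S).\qquad∎$$

**Lemma 2.** *Assume (C.1), (C.2) and $nh_1^d\ge C_0m\ell$. With probability at least $1-1/n$,*
$$\Lambda^{-1}\|b\|_\Psi\le\|[b]\|_n\le\Lambda\|b\|_\Psi$$
*for all $b$ with at most $2m$ nonzero components, each in $\mathcal F_{h_1}$.*

*Proof.* If the components of $b$ are polynomials of degree at most $q$ on a cube $J$ of side $h$, then
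$$\sup_{s\in J}|b(s)|_\Psi\le Ch^{-d/2}\|b1_J\|_\Psi.\tag{11}$$
This follows by applying the scalar inequality to each coordinate of $\Psi^{1/2}b$.

Both squared seminorms in the lemma add over cubes, so fix one cube $J$ of side $h_1$ and one support. The corresponding functions that vanish outside $J$ form a space of dimension at most $Cm$. Its null directions can be ignored, because $X$ is almost surely orthogonal to $\ker\Psi$.

Put $W=\{X^Tb(s)\}^2$. Conditions (C.1) and (C.2) give $L^{-2}\|b\|_\Psi^2\le EW\le L^2\|b\|_\Psi^2$. Normalize $b$ so that $EW=h_1^d$. By (11) and (C.2), $EW^r\le h_1^dC^rr!$ for all integers $r\ge1$. Bernstein's inequality gives
$$P\Big(\big|\|[b]\|_n^2-h_1^d\big|>h_1^d/4\Big)\le2\exp(-cnh_1^d).$$
A $1/4$-net of the normalized functions has at most $9^{Cm}$ points, and the supremum of the deviation is at most twice its maximum on the net. A union bound over the nets, supports and cubes gives $\frac12EW\le\|[b]\|_n^2\le\frac32EW$ for all $b$, with the stated probability. ∎

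**Lemma 3.** *Assume (C.1) and (C.2). For a fixed function $b$ with $\bar b=\sup_s|b(s)|_\Psi<\infty$, with probability at least $1-e^{-t}$,*
$$\|[b]\|_n^2\le L^2\|b\|_\Psi^2+Lt\,\bar b^2/n.$$

*Proof.* We may assume that $\bar b>0$. Put $x(s)=|b(s)|_\Psi^2/\bar b^2\in[0,1]$. By (C.2) and Jensen's inequality,
$$E\Big[\exp\frac{\{X^Tb(s)\}^2}{L\bar b^2}\,\Big|\,s\Big]\le2^{x(s)}\le1+x(s).$$
The unconditional expectation is thus at most $\exp(L\|b\|_\Psi^2/\bar b^2)$. Apply Markov's inequality to the product over the observations. ∎

**Lemma 4.** *Apply the pruning step to a linear map $\hat G$ with at most $k$ singular values above $\lambda$. Then $|\hat A|\le k$. If $\|w\|\le1$, $t\ge0$ and $|\hat Gw-te_j|_n\le6\lambda$, then $t\hat\tau_j(\hat A)\le45k\lambda$.*

*Proof.* All the $z_l$ lie in $V=(\ker\hat G_\lambda)^\perp$, which has dimension at most $k$. So $|\hat A|\le k$.

Write $e_l=\hat G_\lambda z_l+y_l$, where $y_l$ is orthogonal to the range of $\hat G_\lambda$. We have $|\hat G_\lambda w-te_j|_n\le7\lambda$. By orthogonality,
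$$t|y_j|_n\le7\lambda,\qquad|\hat G_\lambda(tz_j-w)|_n\le7\lambda.$$
The singular values of $\hat G_\lambda$ on $V$ exceed $\lambda$, so $t\|z_j\|\le8$. Hence $t\phi_j\le15$.

If $\phi_j=0$, then $|e_j|_n=0$ and there is nothing to prove. Otherwise $z_j/\phi_j=\sum_{l\in\hat A}c_lz_l/\phi_l$ with $|c_l|\le2$. Since $|y_l|_n\le\lambda\phi_l$ for every $l$,
$$\frac{\hat\tau_j(\hat A)}{\phi_j}\le\Big|\frac{e_j}{\phi_j}-\sum_{l\in\hat A}c_l\frac{e_l}{\phi_l}\Big|_n=\Big|\frac{y_j}{\phi_j}-\sum_{l\in\hat A}c_l\frac{y_l}{\phi_l}\Big|_n\le(2k+1)\lambda.$$
Multiplying by $t\phi_j\le15$ completes the proof. ∎
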